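# Easy to test, hard to find: the sharp threshold for sparse recovery in a fixed dictionary

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An exact $M$-term representation in a normalized dictionary passes the optimality test of Gribonval, Figueras i Ventura and Vandergheynst as soon as the sparse eigenvalue $\sigma^2_{\min,2M}$ is positive. We ask when it can also be found efficiently, if the dictionary is fixed and unlimited time may be spent on designing a decoder for it. Under a hardness assumption on elliptic-curve discrete logarithms, the threshold is exactly $1/2$. Above $1/2$, Basis Pursuit always succeeds. At $1/2-\varepsilon$, there are explicit dictionaries in which every polynomial-size circuit fails on almost all signals of an explicit family. Under a different assumption, an unambiguous and non-uniform version of the exponential time hypothesis, worst-case hardness at $1/2-\varepsilon$ also holds for dictionaries of bounded operator norm. Under that assumption, some matrices with a fixed restricted isometry constant below one have no efficient decoder at all.

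## 1. INTRODUCTION

Gribonval, Figueras i Ventura and Vandergheynst [1] showed how to check that a computed sparse approximation has the optimal support. Their $\ell^0$ test depends on the dictionary only through residual correlations and one number, $\sigma^2_{\min,2M}$, which can be estimated once and for all. They ended by proposing that such tests be used to design provably good algorithms. This paper determines how far that proposal can go.

In applications, one dictionary serves many signals. An algorithm may then use anything prepared in advance: a preconditioner, a lookup table, or a trained network. Hardness proofs that write the difficult instance into the dictionary do not exclude such algorithms. This applies to Natarajan's theorem [2] and to its refinements for small coherence [3] and bounded condition number [4]. The inapproximability of subspace distortion [5] likewise takes the matrix as its input.

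Hardness with preprocessing is known for nearest-codeword decoding [6], and for noisy prediction by sparse estimators in ill-conditioned designs [7]. These results do not concern exact recovery in a dictionary where *every* sparse representation is unique and stable. For such dictionaries, the sharp results of [8, 9] give the limits of particular minimization programs.

Our result has the following features.

- The dictionary is fixed, and the decoder is an arbitrary polynomial-size circuit.
- The threshold is exact: at every order $K=tM$ with $t\ge2$ fixed, it is $\sigma^2_{\min,K}=M/K$.
- The eigenvalue bounds are unconditional, so the test of [1] can actually be run on the hard examples.
- The hardness is conditional. An assumption about injective one-way functions is unavoidable (Section 2.2).

**Reading guide.** Section 2 states the results. Section 3 describes functions that are sparse together with their Fourier transform. Section 4 turns suitable spaces of such functions into dictionaries, and Section 5 builds two such spaces. The theorems are proved in Section 6, and two combinatorial lemmas in the Appendix.

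## 2. MAIN CONCEPTS AND RESULTS

A dictionary $\Phi$ is a real matrix whose $N$ columns, the atoms, have unit norm. As in [1], let
$$\sigma^2_{\min,K}=\min_{0<\|v\|_0\le K}\|\Phi v\|_2^2/\|v\|_2^2,$$
and let $|\mathbf e|_K$ be the $\ell^2$ norm of the $K$ largest correlations of $\mathbf e$ with the atoms. A sparsity measure $\|x\|_f=\sum_k f(|x_k|)$ is admissible if $f\not\equiv0$ is non-decreasing, $f(0)=0$, and $f(s)/s$ is non-increasing.

### 2.1. Main theorems

The positive half is an application of Maurey's sampling argument, used in the same way in [10, 11]. We only keep track of the constant.

**Theorem 1.** *Let $K>M$ and suppose that*
$$c_K:=\frac{K\sigma^2_{\min,K}-M}{K-M}>0.$$
*Then Basis Pursuit recovers every $M$-sparse $x$ from $\Phi x$. Moreover, let $\mathbf y=\Phi x+\mathbf e$ with $\|x\|_0=M$. If $\|\mathbf y-\Phi x'\|_2\le\|\mathbf e\|_2$ and $\|x'\|_f\le\|x\|_f$ for some admissible $f$, then*
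$$\|x'-x\|_\infty\le 2(|\mathbf e|_1+|\mathbf e|_M)/c_K.$$

For the negative half, let $\Sigma_M$ be the set of vectors of nonnegative integers with sum $M$. These vectors are $M$-sparse. A **decoder** for a rational dictionary is a Boolean circuit that maps $\Phi x$ to $x$ for all $x\in\Sigma_M$. It may depend on $\Phi$ in any way.

Our dictionaries will be rational, have bit size $N^{O(1)}$, and satisfy
$$\sigma^2_{\min,K}\ \ge\ \frac MK-\varepsilon\qquad\text{for all }K\ge2M.\tag{1}$$

**Hypothesis DL.** There are elliptic curves over $n$-bit prime fields, with points $P_n$, such that the smallest circuit computing discrete logarithms to the base $P_n$ has size $2^{\omega(n^{3/4})}$.

For general curves, the best known circuits have size $2^{\Theta(n)}$.

**Theorem 2.** *Fix $\varepsilon>0$. From a curve and a point $P_n$ one can construct, in time $N^{O(1)}$, an integer $M$ and a dictionary with $N=2^{\Theta(n^{3/4})}$ atoms satisfying (1). For each residue $w$ modulo the order of $P_n$, a vector $x_w\in\Sigma_M$ can be computed in the same time, with the following property.*

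*For curves and points as in Hypothesis DL, for every $c$ and all large $n$, no circuit of size $N^c$ maps $\Phi x_w$ to $x_w$ for a fraction $N^{-c}$ of the residues $w$.*

These dictionaries may have large operator norm. To bound it, we use a different hypothesis. Call a system of constraints, with some variables marked as *visible*, **unambiguous** if distinct solutions always differ on the visible variables.

**Hypothesis U.** For some $c_0>0$ and infinitely many $n$, there is an unambiguous 3-CNF formula with at most $n$ variables and $n$ clauses such that every circuit recovering all its solutions from their visible parts has size at least $2^{c_0n}$.

This holds if some injective functions with linear-size circuits need exponential-size circuits to invert in the worst case. Indeed, take one variable per wire and make the outputs visible.

**Theorem 3.** *Assume Hypothesis U. For every $\varepsilon>0$ there is $\beta<\infty$ such that, for every $c$, there are arbitrarily large dictionaries and integers $M$ that satisfy (1) and $\|\Phi\|^2_{2\to2}\le\beta$, but have no decoder of size $N^c$.*

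### 2.2. Interpretation

Take $K=2M$. When $\sigma^2_{\min,2M}>1/2$, this eigenvalue alone yields both an algorithm and a test valid for all admissible measures. When $0<\sigma^2_{\min,2M}<1/2$, Corollary 1 of [1] still certifies every exact $M$-term representation. Under either hypothesis, however, no lower bound smaller than $1/2$ guarantees that the representation can be found.

After rescaling, the matrices of Theorem 3 with $\varepsilon=1/4$ have restricted isometry constant
$$\delta_{2M}\le(4\beta-1)/(4\beta+1)<1.$$
So, under Hypothesis U, restricted isometry does not imply that an efficient decoder exists.

Conversely, either theorem makes $x\mapsto\Phi x$ an injective map on $\Sigma_M$ that has small circuits but no small inverse. The existence of such maps is the non-uniform analogue of $\mathrm P\ne\mathrm{UP}$ [12]. It is not known to follow from the hardness of NP.

## 3. CORE ELEMENTS OF THE PROOFS

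Let $p\ge5$ be prime. Let $V=\mathbb F_p^{2m}$ carry a nondegenerate symmetric or alternating form $[\cdot,\cdot]$. Put $X=V^r$ and $D=p^{mr}=|X|^{1/2}$. The norms $L^q$ and the inner product on $X$ give each point mass $1/D$. In this section $\|\cdot\|$ is the $L^2$ norm. Write $a\perp b$ if $[a_i,b_i]=0$ for every $i$.

A set or real function is **invariant** if it is unchanged when any one of the $r$ components is multiplied by a nonzero scalar. Averaging characters over these scalars shows that the Fourier transform of an invariant $Z$ is
$$\widehat Z(b)=\frac1D\sum_aZ(a)\prod_{i=1}^r\chi([a_i,b_i]),\qquad
\chi(s)=\begin{cases}1&s=0,\\-1/(p-1)&s\ne0.\end{cases}\tag{2}$$
This is an isometric involution on invariant functions, and $|\widehat Z|\le\|Z\|_{L^1}$.

A **box** is a product of subspaces $H=H_1\times\dots\times H_r$ with $|H|=D$. We have $\widehat{1_H}=1_{H^\perp}$, and distinct boxes share at most $D/p$ points. Indicators of subgroups are the classical extremizers of the uncertainty principle [13]. We need to describe functions that come within any constant factor of being extremal. In the next two lemmas, no constant depends on $m$ or $r$.

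**Lemma 1.** *Let $0<\theta<1$ and $p\ge p_0(\theta)$. Let $U,U'\subset X$ be invariant sets of size at most $D/\theta$, with at least $\theta D^2$ orthogonal pairs in $U\times U'$. Then some box contains at least $\theta^2D/2$ points of $U$.*

The proof is in Appendix A.1.

**Lemma 2.** *For $C\ge1$ and $0<\eta<1$ there are $0<\zeta<1$, $J$ and $p_0$ such that the following holds for $p\ge p_0$. Let $Z$ be invariant with $\|Z\|\le1$. Suppose that each of $Z$ and $\widehat Z$ is within $L^2$ distance $\zeta$ of a function of $L^1$ norm at most $C$. Then there are at most $J$ distinct boxes $H_j$ with*
$$\Big\|Z-\sum_j\langle Z,1_{H_j}\rangle1_{H_j}\Big\|\le\eta.$$

**Proof.** Let $v$ and $w$ approximate $Z$ and $\widehat Z$. By averaging, we may take them invariant. Then $\widehat w$ and $\widehat v$ are bounded by $C$ and lie within $\zeta$ of $Z$ and $\widehat Z$, respectively. Choose $\zeta$ so that $\nu:=\sqrt{(C+1)\zeta}\le\eta^2/40$.

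The sets $U=\{|Z|>\zeta\}$ and $U'=\{|\widehat Z|>\zeta\}$ have size at most $D/\zeta^2$. Also
$$\|Z1_{U^c}\|^2\le\langle Z1_{U^c},v\rangle+\zeta\le\nu^2,$$
and likewise $\|\widehat Z1_{U'^c}\|\le\nu$.

Suppose that $A\subset U$ is invariant and $\|Z1_A\|\ge\eta/2$. Put $g=\widehat w1_A$ and $g'=\widehat v1_{U'}$. Since $\|g-Z1_A\|\le\zeta$ and $\|g'-\widehat Z\|\le\zeta+\nu$,
$$\langle\widehat g,g'\rangle\ge\|Z1_A\|^2-5\nu\ge\eta^2/8.$$
If $A\times U'$ has $e$ orthogonal pairs, (2) bounds the left side by
$$C^2\big(e/D^2+\zeta^{-4}/(p-1)\big).$$
For large $p$, Lemma 1 therefore applies to $A,U'$ with $\theta=\min(\zeta^2,\eta^2/(16C^2))$.

Start from $A=U$ and repeatedly remove the box supplied by Lemma 1. After at most $J=2/\theta^3$ steps, the norm of $Z$ outside the union $B$ of the removed boxes is at most $\eta/2+\nu$.

Now restrict formula (2) for $\widehat w$ to a box $H$. The kernel of a point of $H^\perp$ is constant on $H$. The kernel of any other point has $L^2$ norm at most $(p-1)^{-1/2}$ on $H$, because $\chi^2$ has mean $1/(p-1)$. So $\widehat w1_H$ is within $C/\sqrt{p-1}$ of a multiple of $1_H$.

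The overlaps between the removed boxes have mass at most $J^2/p$. Hence, as $p\to\infty$, the function $\widehat w1_B$ is within $o(1)$ of the span of their indicators. Thus $Z$ is within $\eta/2+\nu+\zeta+o(1)$ of that span. The Gram matrix of the indicators is $I+o(1)$, so the projection of $Z$ on the span differs from the stated sum by $o(1)$. □

## 4. FROM SELECTIVE SYSTEMS TO DICTIONARIES

A **system** on $X$ consists of:

- a space $\mathcal W$ of invariant functions, given by rational equations of total size $|X|^{O(1)}$;
- a family $\mathcal H$ of boxes whose indicators belong to $\mathcal W$;
- an $\mathbb F_p$-linear map $\varphi$ on $X$ such that the subspaces $\varphi(H)$, $H\in\mathcal H$, are distinct and have the same, given dimension.

The system is **$(\gamma,q)$-selective** if
$$|\langle Z,1_H\rangle|\le\gamma\|Z\|_{L^q}\quad\text{for all }Z\in\mathcal W\text{ and all boxes }H\notin\mathcal H.$$
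The construction below does not need a list of $\mathcal H$.

**Proposition 1.** *For $0<\varepsilon<1/2$ there are $\gamma,p_0,\beta$, independent of $m$ and $r$, with the following property. From a $(\gamma,q)$-selective system with $p\ge p_0$ and $q\in\{1,2\}$, one can construct in time $|X|^{O(1)}$ an integer $M$ and a rational dictionary with $N\ge|X|$ atoms such that:*

1. *The bound (1) holds. If $q=2$, then also $\|\Phi\|_{2\to2}^2\le\beta$.*
2. *Each $H\in\mathcal H$ has a vector $x_H\in\Sigma_M$, and each of $H$, $x_H$ is computable from the other in time $N^{O(1)}$.*
3. *The signal $\Phi x_H$ is computable from $\varphi(H)$ alone in time $N^{O(1)}$.*

### 4.1. The construction

Let $\rho_0$ be a sufficiently small absolute multiple of $\varepsilon$. Apply Lemma 2 with $C=\sqrt{2/\varepsilon}/\rho_0$ and $\eta=\rho_0^{3/2}$, and set $\gamma=\eta/(J(C+1))$. Fix a positive rational $\xi\le\min(\eta,\zeta\sqrt{\rho_0})$. If $q=1$, divide $\xi$ by $D$.

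Let $D_0=D/|\varphi(H)|$, which is the same for all $H\in\mathcal H$. Identify $X$ with a finite field. Choose $T\subset X$ whose density $\kappa$ satisfies $\rho:=\kappa D_0\in[\rho_0,2\rho_0]$. This is possible because $D_0/|X|\le1/p$. For uniform $h=(h_1,h_2)\in X^2$, the events $h_1a+h_2\in T$, indexed by $a\in X$, are pairwise independent and have probability $\kappa$. Define
$$(\mathcal PZ)(s,h)=\sum_{\varphi(a)=s}Z(a)\,1_T(h_1a+h_2),\qquad s\in\varphi(X).$$
Define $\mathcal P^\circ$ in the same way with $1_T-\kappa$ in place of $1_T$.

Give each pair $(s,h)$ mass $1/(\kappa D|X|^2)$. Then, for every $Z$ and every $H\in\mathcal H$,
$$\|\mathcal P^\circ Z\|_{L^2}^2=(1-\kappa)\|Z\|_{L^2}^2,\qquad
\int\mathcal P1_H=1,\qquad
\mathcal P^\circ1_H=\mathcal P1_H-\rho1_{C_H}.\tag{3}$$
Here $C_H=\varphi(H)\times X^2$ has mass $1/\rho$.

Let $I$ be the disjoint union of two copies of $X$, with mass $\rho/D$ per point, and the set of pairs $(s,h)$. Call the resulting measure $\mu$, and put
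$$\mathcal EZ=(Z,\widehat Z,\mathcal PZ),\qquad
\mathcal K=\{\mathcal EZ:\ Z\in\mathcal W\text{ sums to zero on every fibre of }\varphi\}.$$

Choose $n=|X|^{O(1)}$ so that every $n_i=n\mu_i$ is an integer of size at least $2/(\varepsilon\xi^2)$. Each $i\in I$ receives a block of $n_i$ atoms. For a coefficient vector $v$ with block means $z=(z_i)$, define
$$\|\Phi v\|_2^2=\sum_id_i\sum_{l=1}^{n_i}(v_{il}-z_i)^2+\frac n{\xi^2}\operatorname{dist}_{L^2(\mu)}(z,\mathcal K)^2.\tag{4}$$
At a coordinate vector in block $i$, the last term takes a value $b_i\le1/(\xi^2n_i)\le\varepsilon/2$. We set
$$d_i=\frac{1-b_i}{1-1/n_i}\in[1-\varepsilon/2,\,2],$$
which gives every atom unit norm.

The form (4) is a sum of squares of rational linear forms with positive rational weights. A weight $a/b=ab/b^2$ is a sum of $O(1+\log ab)$ rational squares, by binary expansion (as in [4]). This produces a rational $\Phi$ in polynomial time. Moreover $\|\Phi\|^2_{2\to2}\le\max(2,\xi^{-2})$, which depends only on $\varepsilon$ when $q=2$.

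Let $x_H$ be constant on each block, with values $\mathcal E1_H$. By (3), it belongs to $\Sigma_M$ with $M=n(1+2\rho)$. Its first part displays $H$, which proves item 2.

The fibre sums of $1_H$ are $D_01_{\varphi(H)}$. Given $\varphi(H)$, linear algebra finds some $Z\in\mathcal W$ with these sums. Since $\mathcal EZ-\mathcal E1_H\in\mathcal K$, the block-constant vector with values $\mathcal EZ$ is mapped to $\Phi x_H$. This proves item 3.

### 4.2. The lower bound

Let $t=K/M$. We may assume $2\le t\le1/\varepsilon$, since (1) is trivial for larger $t$. Take a $K$-sparse $v$ with $\|v\|_2^2=n$. Let $\pi_i$ be the fraction of nonzero entries in block $i$. With the convention $0/0=0$, Cauchy–Schwarz gives
$$\int\pi\,d\mu\le t(1+2\rho),\qquad\int\frac{z^2}{\pi}\,d\mu\le1.\tag{5}$$
If $\operatorname{dist}(z,\mathcal K)\ge\xi$, then (4) is at least $n$ and we are done. Otherwise we shall prove
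$$\|z\|^2_{L^2(\mu)}\le1-1/t+\varepsilon/2.\tag{6}$$
The first term of (4) is then at least $n(1-\varepsilon/2)(1/t-\varepsilon/2)$, which gives (1).

Let $\mathcal EZ$ be the orthogonal projection of $z$ on $\mathcal K$. Its third part equals $\mathcal P^\circ Z$, because the fibre sums of $Z$ vanish. Therefore
$$\|\mathcal EZ\|_{L^2(\mu)}^2=(1+2\rho-\kappa)\|Z\|_{L^2}^2,$$
and $\|Z\|_{L^2}\le1$ since $\kappa\le\rho$.

By (5), $\|z\|_{L^1(\mu)}\le\sqrt{2/\varepsilon}$. So the first two parts of $z$ supply the approximants required by Lemma 2. When $q=1$, the smaller choice of $\xi$ also gives $\|Z\|_{L^1}\le C+1$.

In both cases, selectivity lets us discard the boxes outside $\mathcal H$ at a total cost of at most $\eta$. We obtain at most $J$ distinct boxes $H_j\in\mathcal H$ and numbers $|c_j|\le1$ with
$$\Big\|Z-\sum_jc_j1_{H_j}\Big\|_{L^2}\le2\eta.$$
Put $c=(\sum_jc_j^2)^{1/2}$. Then, as $p\to\infty$,
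$$\|z\|_{L^2(\mu)}\le\sqrt{1+2\rho}\,\big(c+2\eta+o(1)\big)+\xi.\tag{7}$$
By (3), the third part of $z$ is within $3\eta$ of
$$g=\sum_jc_j(\mathcal P1_{H_j}-\rho1_{C_{H_j}}).$$

Let $S_j$ be the support of $\mathcal P1_{H_j}$. This function is integer-valued, so $1_{S_j}\le\mathcal P1_{H_j}$ and $\mu(S_j)\le1$. Let $C_j'$ be the part of $C_{H_j}$ that lies in none of the other sets $C_{H_i}$. Because the subspaces $\varphi(H_j)$ are distinct and of equal dimension, $C_j'$ retains a fraction at least $1-J/p$ of the values $s\in\varphi(H_j)$. Consider the test function
$$\psi=\sum_jc_j(t1_{S_j}-1)1_{C_j'}.$$
For each retained $s$, the mean of $\mathcal P1_{H_j}(s,\cdot)$ is $\rho$. It follows that
$$\langle g,\psi\rangle\ge t(1-\rho)(1-J/p)c^2,\qquad\|\psi\|_{L^2(\mu)}\le ct\sqrt{2/\rho}.$$
Since $t\ge2$, (5) also gives
$$\langle z,\psi\rangle^2\le\int\pi\psi^2\,d\mu
\le c^2\big(t(1+2\rho)+(t-1)^2-1\big)
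\le c^2t^2(1-1/t+\rho).$$
Combining these estimates yields
$$(1-\rho)(1-J/p)\,c\le\sqrt{1-1/t+\rho}+3\eta\sqrt{2/\rho}.$$
Together with (7), this gives $\|z\|^2_{L^2(\mu)}\le1-1/t+O(\rho_0)+o(1)$, with an absolute implied constant. This proves (6), and with it Proposition 1. □

## 5. TWO SELECTIVE SYSTEMS

### 5.1. Arbitrary constraints, with $q=1$

A **word problem** has $k$ variables with values in $\{0,1\}^\ell$, and an arbitrary table of allowed values for each triple of variables.

**Lemma 3.** *Let $r\ge2$ and $p\ge r^2$. An unambiguous word problem yields a $(2/r,1)$-selective system with $m=3k+3\ell$. Its boxes $H\in\mathcal H$ correspond bijectively to the solutions, and $\varphi(H)$ is determined by the visible words. All these conversions take time $|X|^{O(1)}$.*

**Proof.** Give $V=\mathbb F_p^m\times\mathbb F_p^m$ the form $u\cdot w'-w\cdot u'$. Call a subspace Lagrangian if it equals its orthogonal complement.

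Encode an assignment by a $3\ell\times3k$ matrix $B$. Its rows form three slots of length $\ell$. For $j=1,2,3$, column $(i,j)$ holds word $i$ in slot $j$ and zeros elsewhere. The graph $\{(u,Su)\}$ of
$$S=\begin{pmatrix}0&B^T\\B&0\end{pmatrix}$$
is Lagrangian.

Form $L\subset V$ by deleting points, together with their nonzero multiples, as follows.

- Delete all $(0,w)$ with $w\ne0$. Every Lagrangian in $L$ is then the graph of a symmetric matrix $S$.
- For each basis vector $u$, delete $(u,w)$ unless $w$ has the zeros and binary entries prescribed above for that column of $S$.
- For $u=e_{(i,1)}+e_{(i',2)}+e_{(i'',3)}$, delete $(u,w)$ unless the three slots of $w$ satisfy the table for $(i,i',i'')$. If $i=i'=i''$, require also that the slots agree.

The Lagrangians in $L$ are now exactly the graphs $G$ of solutions. Let $\mathcal H$ consist of their powers $G^r$. Let $\varphi$ keep, from the first component $(u,w)$, the last $3\ell$ entries of $u$ and the entries $w_{(i,1)}$ for visible $i$. Then $\varphi(G^r)$ is a graph of dimension $3\ell$ that records exactly the visible words. By unambiguity, these graphs are distinct.

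Let $W$ be the space of invariant functions $f$ on $V$ that are supported on $L$ and satisfy $\widehat f=f$. Let $\mathcal W$ be the space of symmetric tensors in $W^{\otimes r}$. Each $Z\in\mathcal W$ satisfies $\widehat Z=Z$, so $|Z|\le\|Z\|_{L^1}$.

Suppose first that the factors of a box $H$ are not all equal. Permuting them produces at least $r$ distinct boxes with the same inner product with $Z$. Hence
$$r|\langle Z,1_H\rangle|\le\Big(1+\tbinom r2/p\Big)\|Z\|_{L^1}\le2\|Z\|_{L^1}.$$

It remains to treat $H=G^r\notin\mathcal H$, where $\dim G=m$. We claim that
$$|\langle f,1_G\rangle|\le\tfrac23\|f\|_{L^1}\qquad(f\in W).$$
If $G\ne G^\perp$, then $\langle f,1_G\rangle=\langle f,1_{G^\perp}\rangle$, so twice its modulus is at most $(1+1/p)\|f\|_{L^1}$. If $G=G^\perp$, pick $a\in G\setminus L$. The identity $\widehat f(a)=f(a)=0$ and (2) give $|\sum_Gf|\le\sum_{V\setminus G}|f|$, so the claim holds with constant $1/2$.

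Applying the claim in one variable after another gives
$$|\langle Z,1_H\rangle|\le(2/3)^r\|Z\|_{L^1}\le(2/r)\|Z\|_{L^1}.\qquad□$$

### 5.2. Sparse formulas, with $q=2$

We pack variables into vectors, as in [14], and pass to permutations by guessing a histogram, as in [15]. We also use the link between linear spaces on a Fermat cubic and perfect matchings [16].

Take an unambiguous 3-CNF formula with at most $n$ variables and $n$ clauses. Fix $k\ge2$, and let $R=\lceil n/k\rceil$ be large in terms of $k$. Arrange an assignment as an $R\times2k$ array $Y$, padded with zeros. The visible variables occupy the first $k$ columns and the others the last $k$.

Give each row $i$ at most $k$ clauses, so that every clause is assigned. Choose rows $g_0(i)=i,g_1(i),\dots,g_{3k}(i)$ that contain all the variables of those clauses. The **view** from row $i$ is $(Y_{g_e(i)})_{0\le e\le3k}$. Let $\Omega_i$ be the set of binary views that satisfy the clauses and the padding of row $i$.

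A **template** partitions the rows into groups, with $\Omega_i$ constant on each group. It also assigns to each row $j$ a token in $\Omega_j$, with distinct tokens within each group. An array **fits** if, in each group, its views are a rearrangement of the tokens. An array that fits is a solution, and the rearrangement is unique.

**Lemma 4.** *There are $2^{O(R\log k)}$ templates such that every solution fits at least one of them. The implied constant is absolute.*

The proof is in Appendix A.2.

**Lemma 5.** *A template yields a $(\sqrt{3/p},2)$-selective system with $|X|=p^{18R}$. Its boxes $H\in\mathcal H$ correspond bijectively to the arrays that fit, and $\varphi(H)$ is determined by the visible columns. All these conversions take time $|X|^{O(1)}$.*

**Proof.** Take $r=3$ and $V=V_0\oplus V_1\oplus V_2$ with the dot product, where $V_j=\mathbb F_p^R\times\mathbb F_p^R$. Pad all arrays with zero columns to size $R\times R$.

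Let $G_e$ be the selection matrix with $(G_eY)_i=Y_{g_e(i)}$. Let row $j$ of $T_e$ be entry $e$ of token $j$. Let $T_{\rm vis}$ keep only the visible columns of $T_0$. Let $\mathcal L$ consist of the three projections onto the $V_j$ and the following maps on $V_0$, extended by zero:
$$(u,w)\mapsto(G_e^Tu,T_e^Tw)\in V_1\quad(0\le e\le3k),\qquad
(u,w)\mapsto(u,T_{\rm vis}^Tw)\in V_2.$$

Define $L\subset V^3$ by these equations on $(a_1,a_2,a_3)$:

- $a_1\cdot a_3=a_2\cdot a_3=0$, and $(\Lambda a_1)\cdot a_3=0$ for all $\Lambda\in\mathcal L$;
- the $V_0$ part of $a_1$ satisfies $\sum u_i^2=\sum w_i^2$, $\sum u_i^3=\sum w_i^3$, and $\sum_{i\in g}(u_i-w_i)=0$ for each group $g$;
- the $V_0$ part of $a_3$ satisfies $\sum u_i^2=\sum w_i^2$.

Define $L'$ by $b_1\cdot b_3=b_2\cdot b_3=0$. Let $\mathcal W$ consist of the invariant $Z$ supported on $L$ with $\widehat Z$ supported on $L'$. Let $\mathcal H$ consist of the boxes with $H\subset L$ and $H^\perp\subset L'$.

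If $H\not\subset L$, some polynomial of degree at most three vanishes on $H\cap L$ but not on $H$. By the Schwartz–Zippel bound, $|H\cap L|\le3D/p$. Hence $|\langle Z,1_H\rangle|\le\sqrt{3/p}\,\|Z\|_{L^2}$. The case $H^\perp\not\subset L'$ follows by taking Fourier transforms. This proves selectivity.

Now let $H\in\mathcal H$. The orthogonality equations of $L$ and $L'$ force $H=E\times E\times E^\perp$, with $\dim E=3R$. The space $E$ is stable under $\mathcal L$, so $E=E_0\oplus E_1\oplus E_2$ with $E_j\subset V_j$.

Both $E_0$ and its orthogonal complement in $V_0$ are totally isotropic for $\sum u_i^2-\sum w_i^2$. Therefore $\dim E_0=R$, and $E_0$ is its own complement for this form. Polarizing the cubic equation shows that $E_0$ is closed under coordinatewise products.

Such a space contains the indicators of the nonzero level sets of its elements. It therefore has a basis of indicators of $R$ disjoint subsets of the $2R$ coordinates. Isotropy excludes singletons, so each subset is a pair. It also forces each pair to contain one coordinate of $u$ and one of $w$. Thus
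$$E_0=\{(u,w):w_{\sigma(i)}=u_i\text{ for all }i\}$$
for a permutation $\sigma$. The linear equations say that $\sigma$ preserves each group.

Let row $i$ of $Y^{(e)}$ be entry $e$ of token $\sigma(i)$, and put $Y=Y^{(0)}$. Stability under $\mathcal L$ shows that $E_1$ contains the graph of $Y^T$ and $E_2$ contains the graph of $Y_{\rm vis}^T$. Counting dimensions gives equality in both cases. Stability under the remaining maps then says exactly that $Y^{(e)}=G_eY$ for every $e$. In other words, $Y$ fits.

Conversely, an array that fits determines a unique $\sigma$, and these formulas give a box in $\mathcal H$. Finally, let $\varphi$ keep the $V_2$ part of $a_1$. Then $\varphi(H)$ is the graph of $Y_{\rm vis}^T$, and these graphs are distinct by unambiguity. □

## 6. PROOF OF THE MAIN RESULTS

### 6.1. Proof of Theorem 1

Put $\alpha=\sigma^2_{\min,K}$ and $B=\Phi^T\Phi-\alpha I$. Let $\delta=h+w$ with disjoint supports, $\|h\|_0\le M$ and $\|w\|_1\le\|h\|_1$.

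Let $u$ be the average of $K-M$ independent vectors, each equal to $\|w\|_1\operatorname{sign}(w_i)e_i$ with probability $|w_i|/\|w\|_1$. If $w=0$, take $u=0$. Since $h+u$ is $K$-sparse,
$$0\le\mathbb E\,(h+u)^TB(h+u)=\delta^TB\delta+\frac{(1-\alpha)\|w\|_1^2-w^TBw}{K-M}.$$
Using $-w^TBw\le\alpha\|w\|_2^2$ and $\|w\|_1^2\le M\|h\|_2^2$, we obtain
$$\|\Phi\delta\|_2^2\ge c_K\|h\|_2^2.\tag{8}$$

If $\Phi x'=\Phi x$ and $\|x'\|_1\le\|x\|_1$, then (8) applies to $\delta=x'-x$ and forces $\delta=0$.

For the last assertion, Sections 3 and 6.2 of [1] derive the bound $2(|\mathbf e|_1+|\mathbf e|_M)/c$ from inequality (46) there. That inequality is (8) with a constant $c$, where $h$ holds the $M$ largest entries of $\delta$. The derivation applies unchanged with $c=c_K$. □

### 6.2. Proof of Theorem 2

Put $h=\lceil n^{1/4}\rceil$ and $\ell=\lceil(n+1)/h\rceil$. Write $w$ with $h$ digits $w_i$ in base $2^\ell$. We describe the computation of $wP_n$ as a word problem.

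Each point $w_i2^{i\ell}P_n$ occupies $O(h)$ words, each a tabulated function of one digit. Adding these points takes $h-1$ curve additions. Each addition needs $O(1)$ arithmetic operations and comparisons on $O(n)$-bit integers. Quotients, remainders and modular inverses are supplied as extra words and checked. They are unique once we set $0^{-1}=0$. Schoolbook arithmetic uses $O(h^2)$ word operations for each integer operation, and each word operation has two inputs and one output.

We also require $w$ to be smaller than the order of $P_n$, and make only $wP_n$ visible. This word problem is unambiguous and has $k=O(h^3)$ words.

Take $\gamma,p_0$ from Proposition 1. Choose $r\ge\max(2,2/\gamma)$ and then a prime $p\ge\max(p_0,r^2)$. Lemma 3 and Proposition 1 give a dictionary satisfying (1), with $\log N=\Theta(k+\ell)=\Theta(n^{3/4})$. They also give vectors $x_w$ such that the maps
$$w\mapsto x_w,\qquad wP_n\mapsto\Phi x_w,\qquad x_w\mapsto w$$
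are computable in time $N^{O(1)}$.

A circuit of size $N^c$ that succeeds on a fraction $N^{-c}$ of these signals therefore computes the same fraction of discrete logarithms. By a union bound, there are $O(nN^c)$ shifts $s$ such that, for every $w$, it succeeds on some $w+s$. Try all these shifts and check each answer. This computes all discrete logarithms with a circuit of size $N^{O(1)}=2^{O(n^{3/4})}$, which contradicts Hypothesis DL for large $n$. □

### 6.3. Proof of Theorem 3

Take $\gamma,p_0,\beta$ from Proposition 1 and a prime $p\ge\max(p_0,3/\gamma^2)$. These depend only on $\varepsilon$. Suppose that, for some $c\ge1$, all sufficiently large dictionaries of the stated kind have decoders of size $N^c$.

Take a formula from Hypothesis U and fix $k$. Lemmas 4 and 5 and Proposition 1 give $2^{O(R\log k)}$ such dictionaries, each with $N=2^{\Theta(R)}$ atoms.

Given the visible part of a solution, do the following for each dictionary. Compute the signal as in Proposition 1, skipping the dictionary if the linear system is inconsistent. Run its decoder, read off an array, and check that this array is a solution with the given visible part. A template that the solution fits produces the solution.

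The resulting circuit has size $2^{O(n(c+\log k)/k)}$, with an implied constant depending only on $\varepsilon$. For large fixed $k$, this contradicts Hypothesis U. □

## 7. DISCUSSION AND CONCLUSION

Under either hypothesis, Basis Pursuit attains the best threshold that can be stated in terms of $\sigma^2_{\min,K}$, even against decoders tailored to the dictionary. Below that threshold the $\ell^0$ test of [1] remains valid, but in general it cannot be turned into an efficient search.

Our lower bounds are superpolynomial, not exponential. Theorem 3 is an existence statement, and its restricted isometry constant is close to one. We have not determined the best two-sided constant for fixed dictionaries. By [9] it is at least $1/\sqrt2$ at order $2M$, and under Hypothesis U it is strictly below one.

## A. APPENDIX

### A.1. Proof of Lemma 1

The first steps follow the standard proof of the Balog–Szemerédi–Gowers theorem [17]. Put $\tau=\theta^5/32$. Call an ordered pair in $U^2$ *poor* if fewer than $\tau D$ points of $U'$ are orthogonal to both its members.

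For $b\in U'$, let $U_b=\{a\in U:a\perp b\}$, and let $e_b$ count the poor pairs in $U_b^2$. Then
$$\sum_b|U_b|^2\ge\theta^3D^3,\qquad\sum_be_b\le\theta^3D^3/32.$$
So some $b$ satisfies $|U_b|^2-16e_b\ge\theta^4D^2/2$. Let $A$ consist of the points of $U_b$ with at most $|U_b|/4$ poor partners in $U_b$. This set is invariant, and $|A|\ge\frac34|U_b|\ge\theta^2D/2$.

If $(a,a')$ is not poor, (2) gives
$$\widehat{1_{U'}}(a-a')\ge\tau-\frac1{\theta(p-1)}\ge\frac\tau2.$$
By Parseval's identity, the set $F=\{\widehat{1_{U'}}\ge\tau/2\}$ has at most $4D/(\theta\tau^2)$ points.

For any $a,a'\in A$, at least $|U_b|/2$ points $c$ satisfy $a-c\in F$ and $a'-c\in F$. Hence $|A-A|\le2|F|^2/|U_b|$. Since $A=-A$, we get $|2A|\le Q|A|$ with $Q=Q(\theta)$, where $jA$ denotes the $j$-fold sumset. Plünnecke's inequality [17] then gives $|4A|\le Q^4|A|$.

Let $z\in3A$. The $p-1$ sets $A+\lambda z$ with $\lambda\ne0$ all lie in $4A$. If $p-1>Q^4$, two of them meet, and therefore
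$$z=(a-a')/(\lambda'-\lambda)\in2A.$$
Thus $3A\subset2A$, so $H=2A$ is closed under addition. It is an invariant subspace, and hence a product of subspaces. It contains $A$, since $a=a/2+a/2$.

Finally, $|H|/D$ is an integer power of $p$ lying in $[\theta^2/2,\,Q/\theta]$. For large $p$ it equals one, so $H$ is a box. □

### A.2. Proof of Lemma 4

Fix a solution. We draw a random template, treating each class of rows with the same $\Omega_i$ separately. First guess the histogram of the views in each class. All guesses are right with probability at least $(R+1)^{-O_k(1)}$.

Consider a class of $R_0$ rows whose view frequencies are $n_1\ge n_2\ge\cdots$. Give group $j$ one token for each view $i$ with $n_i\ge j$, and call its size $n_j'$. Partition the rows uniformly at random into groups of these sizes. The solution fits on this class with probability
$$\frac{\prod_in_i!\,\prod_jn_j'!}{R_0!}
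\ \ge\ e^{-2R_0}\prod_{i}\prod_{j\le n_i}\frac{n_in_j'}{R_0}
\ \ge\ \Big(e^2\sum_i\sum_{j\le n_i}\frac1{n_in_j'}\Big)^{-R_0}.$$
Here we used $(s/e)^s\le s!\le s^s$ and the arithmetic–geometric mean inequality.

Whenever $j\le n_i$, we have $n_j'\ge i$. There are $2^{O(k^2)}$ views, so the double sum is at most $\sum_i1/i=O(k^2)$. The solution therefore fits the whole template with probability at least $2^{-O(R\log k)}$.

There are at most $2^n$ solutions. By a union bound, $2^{O(R\log k)}$ independent templates cover all of them with positive probability. □

## B. REFERENCES

[1] R. Gribonval, R. M. Figueras i Ventura and P. Vandergheynst, "A simple test to check the optimality of a sparse signal approximation," *Signal Processing*, vol. 86, 2006.

[2] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, 1995.

[3] A. Çivril, "Sparse approximation is provably hard under coherent dictionaries," arXiv:1702.02885.

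[4] H. Lin, V. Mirrokni and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588.

[5] V. Bhattiprolu, "Inapproximability of $\ell_1\to\ell_2$ subspace distortion," arXiv:2611.22531.

[6] J. Bruck and M. Naor, "The hardness of decoding linear codes with preprocessing," *IEEE Trans. Inform. Theory*, vol. 36, 1990.

[7] Y. Zhang, M. J. Wainwright and M. I. Jordan, "Lower bounds on the performance of polynomial-time algorithms for sparse linear regression," arXiv:1402.1918.

[8] M. E. Davies and R. Gribonval, "Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$," *IEEE Trans. Inform. Theory*, vol. 55, 2009.

[9] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[10] R. I. Oliveira, "The lower tail of random quadratic forms with applications to ordinary least squares," *Probab. Theory Related Fields*, vol. 166, 2016.

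[11] G. Lecué and S. Mendelson, "Sparse recovery under weak moment assumptions," *J. Eur. Math. Soc.*, vol. 19, 2017.

[12] J. Grollmann and A. L. Selman, "Complexity measures for public-key cryptosystems," *SIAM J. Comput.*, vol. 17, 1988.

[13] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, 1989.

[14] V. Guruswami, B. Lin, X. Ren, Y. Sun and K. Wu, "Parameterized inapproximability hypothesis under exponential time hypothesis," *Proc. STOC*, 2024.

[15] M. Cygan et al., "Tight lower bounds on graph embedding problems," *J. ACM*, vol. 64, 2017.

[16] A. Degtyarev, "Projective spaces in Fermat varieties," arXiv preprint, 2015.

[17] T. Tao and V. Vu, *Additive Combinatorics*, Cambridge University Press, 2006, Chapter 6.
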